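\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}[section]
\floatname{algorithm}{Algorithm}
\renewcommand{\labelenumi}{\roman{enumi}.}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Relaxation Conditions for Processes with Valiant Projection Operators in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The valiant projection method of Censor and Mansour seeks a common point of the enlargements of finitely many convex sets, using relaxation parameters $\tau_k$ smaller than one. We show that the parameters may reach and exceed one, and we determine by how much. For a monotone sequence of parameters, the method converges weakly to a solution of every consistent problem if and only if $\sum\tau_k=\infty$ and $\sum(\tau_k-1)_+^3<\infty$. Weak convergence cannot be replaced by convergence in norm, even for two sets. When the enlargements have a common interior point, we find the exact range of constant parameters that guarantees convergence and the exact threshold that guarantees finite termination. In an interval of parameters which cannot be widened, we also bound the number of sweeps by a polynomial independent of the dimension.
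\end{abstract}

\noindent\textbf{Keywords} Convex feasibility problem; valiant projector; set-enlargement; overrelaxation; weak convergence; finite termination

\noindent\textbf{Mathematics Subject Classification} 65K05, 90C25, 47J25

\section{Introduction}

The subject of this paper is the convex feasibility problem (CFP) for enlarged sets in a real Hilbert space. Finitely many closed convex sets are given, each with a positive tolerance, and one looks for a point whose distance from every set is within its tolerance. This is a natural model when inaccurate data make the original constraints incompatible. See \cite{BB96} for projection methods in general and \cite{CZ18} for their use on inconsistent problems.

For linear equations the enlargements are hyperslabs. Goffin \cite{Gof71} suggested letting the relaxation depend on the distance from the constraint. Herman's finitely convergent algorithm ART3 \cite{Her75} and Censor's automatic relaxation method (ARM) \cite{Cen85} are two realizations of this suggestion. The first led to the intrepid projectors of Bauschke, Iorio and Koch \cite{BIK14}, studied further by Dao and Phan \cite{DP19}. The second was extended to convex sets by Censor and Mansour \cite{CM18}, under the name valiant projection method (VPM). Their main result \cite[Theorem 5.1]{CM18} asserts that the cyclic VPM, with parameters $\tau_k\in\,]0,1[$, converges weakly to a common point of the enlargements whenever there is one. Its proof treats the operators as fixed. For varying parameters some lower restriction has to be added, as Theorem \ref{thm:main}(ii) below shows.

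A valiant step is a relaxed projection onto an enlargement. Hence, if the $\tau_k$ stay in a compact subset of $]0,1[$, the general theory of \cite{GPR67,BB96} gives weak convergence for almost cyclic controls, and linear convergence if there is an interior solution. Small relaxation parameters are treated in \cite{BB96,Szw07}. For $\tau_k>1$, however, a valiant step can be longer than a reflection and can move away from solutions. Kolobov, Reich and Zalas \cite{KRZ21} allow relaxed projections to be lengthened, and they prove convergence without an interior solution when the added lengths are summable. For the VPM, summability of the largest possible excess over a reflection amounts to $\sum(\tau_k-1)_+^2<\infty$, where $a_+:=\max\{a,0\}$.

This raises the question of exactly which parameters make the convergence theorem of \cite{CM18} true. Our main result, Theorem \ref{thm:main}, answers it for all monotone sequences, under the original assumptions on the sets. The necessary and sufficient condition is
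\begin{equation}\label{eq:cond}
\sum_{k=0}^\infty\tau_k=\infty\qquad\text{and}\qquad\sum_{k=0}^\infty(\tau_k-1)_+^3<\infty .
\end{equation}
It is also sufficient for nonmonotone sequences that are bounded away from zero. For example, $\tau_k=1+(k+1)^{-\alpha}$ is admissible precisely when $\alpha>1/3$. For $0<\alpha\le1/3$ the iterates can go to infinity on a fixed consistent problem with four sets in $\RR^3$. Theorem \ref{thm:weakonly} shows that the weak topology in the conclusion cannot be replaced by the norm topology.

We then determine what is gained from an interior solution. For linear inequalities, Motzkin and Schoenberg \cite{MS54} proved that reflections terminate, and Goffin \cite{Gof80} extended this to relaxation factors in $]2/(1+2\nu\sqrt{1-\nu^2}),2]$, where $\nu$ measures the obtuseness of the solution set. For nonlinear constraints, termination is usually enforced by adding a slowly decreasing sequence to the step lengths; see \cite{KRZ21} and the references therein. We prove that the unmodified VPM terminates on arbitrary enlargements, under any control that uses each set infinitely often, and that Goffin's constant gives the exact threshold. We also find a second threshold, above $\tau=1$, past which the termination time can be unbounded on bounded sets of starting points, and a third one, at which convergence is lost. All these are worst-case results, and no claims about computational performance are made.

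Section \ref{sec:prelim} lists the known facts that we use, and Section \ref{sec:motiv} explains the origin of the exponent three. Section \ref{sec:proj} contains the estimates for one valiant step. Weak convergence is studied in Section \ref{sec:method} and finite termination in Section \ref{sec:finite}. Section \ref{sec:concl} summarizes the results.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\HH$ is a real Hilbert space, $B(z,r)$ is the closed ball with center $z$ and radius $r$, and $I:=\{1,2,\ldots,m\}$. For a nonempty closed convex set $\Omega\subseteq\HH$ we write $d_\Omega$ for the distance function and $P_\Omega$ for the metric projection. Except for Theorem \ref{thm:hundal}, the facts below are standard and can be found in \cite{BC17}.

\begin{proposition}\label{prop:proj}
Let $\Omega\subseteq\HH$ be nonempty, closed and convex.
\begin{enumerate}
\item A point $p\in\Omega$ equals $P_\Omega(x)$ if and only if $\ip{x-p}{y-p}\le0$ for all $y\in\Omega$. In that case $\|p-y\|^2\le\|x-y\|^2-d_\Omega(x)^2$ for all $y\in\Omega$.
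\item The function $d_\Omega$ is convex, $1$-Lipschitz and weakly lower semicontinuous. The gradient of $\frac12d_\Omega^2$ is the $1$-Lipschitz operator $\mathrm{Id}-P_\Omega$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:descent}
If $f:\HH\to\RR$ is convex and has a $1$-Lipschitz gradient, then
\[
0\le f(y)-f(p)-\ip{\nabla f(p)}{y-p}\le\tfrac12\|y-p\|^2\qquad\text{for all }p,y\in\HH .
\]
\end{proposition}

The next lemma is the basic tool of quasi-Fej\'er analysis; see also \cite{Com01}.

\begin{lemma}\label{lem:seq}
If $a_k,b_k,c_k\ge0$, $a_{k+1}\le a_k-b_k+c_k$ and $\sum c_k<\infty$, then $\{a_k\}$ converges and $\sum b_k<\infty$.
\end{lemma}

The first part of the following theorem is Opial's lemma.

\begin{theorem}\label{thm:opial}
Let $\Omega\subseteq\HH$ be nonempty, closed and convex, and let $\{x^k\}\subseteq\HH$.
\begin{enumerate}
\item If $\{\|x^k-y\|\}$ converges for each $y\in\Omega$, and all weak cluster points of $\{x^k\}$ lie in $\Omega$, then $\{x^k\}$ converges weakly to a point of $\Omega$.
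\item If $\{\|x^k-y\|\}$ is nonincreasing for each $y\in\Omega$, and $\inf_kd_\Omega(x^k)=0$, then $\{x^k\}$ converges in norm.
\end{enumerate}
\end{theorem}

We shall also need Hundal's counterexample.

\begin{theorem}[\cite{Hun04}, see also \cite{BMR04}]\label{thm:hundal}
There are a closed hyperplane $A\subseteq\ell_2$ through the origin, a closed convex cone $K\subseteq\ell_2$ and a point $y^0\in A$ such that the sequence $y^{j+1}=P_AP_K(y^j)$ does not converge in norm.
\end{theorem}

\section{Large Parameters: Intuition and Motivation}\label{sec:motiv}

We recall the two objects of our study and then describe informally what happens near $\tau=1$.

\begin{definition}[\cite{BIK14}]
Let $Z\subseteq\HH$ be nonempty, closed and convex, and let $\beta>0$. The $\beta$-enlargement of $Z$ is $Z_{[\beta]}:=\{x\in\HH\mid d_Z(x)\le\beta\}$.
\end{definition}

\begin{definition}[The valiant projector \cite{CM18}]
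For $C:=Z_{[\beta]}$ and $\tau>0$ put
\[
V_{C,\tau}(x):=\begin{cases}
x,&\text{if }x\in C,\\
x+\tau\left(1-\dfrac{\beta^2}{d_Z(x)^2}\right)\left(P_Z(x)-x\right),&\text{otherwise.}
\end{cases}
\]
\end{definition}

The parameter is normalized as in \cite[Algorithm 5.1]{CM18}, but we impose no upper bound on it. Outside $C$, the operator is a relaxation of $P_C$ with the factor $\tau(1+\beta/d_Z(x))$. This factor is close to $2\tau$ near $C$ and close to $\tau$ far from $C$.

Let $\tau=1+\eps$ with a small $\eps>0$. The factor then exceeds two only in a layer around $C$ whose thickness is of order $\eps$. A step that starts in this layer has length $O(\eps)$ and exceeds a reflection by $O(\eps^2)$. It therefore increases the squared distance from a point of $C$ by at most $O(\eps^3)$. This suggests that (\ref{eq:cond}) is sufficient.

To see why it should be necessary, take two opposite half-spaces with a common boundary. For $\tau=1+\eps$ they sustain an oscillation whose amplitude is of order $\eps$. Now run two such oscillations, in the coordinates $y$ and $t$ of a point $(s,y,t)$, and bend the boundary of the half-space $t\ge0$ into a surface close to $t=y^2/(2s)$. The normal at the points visited has an $s$-component of order $\eps^2$, and the steps have length of order $\eps$. Each cycle thus pushes the point along the $s$-axis by an amount of order $\eps^3$, always in the same direction.

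\section{The Valiant Projector with an Arbitrary Parameter}\label{sec:proj}

In this section $C=Z_{[\beta]}$, $\tau>0$ and $x\notin C$ are fixed. We write
\[
d:=d_Z(x),\qquad\delta:=d-\beta,\qquad n:=\frac{x-P_Z(x)}{d},\qquad v:=d-\frac{\beta^2}{d}=2\delta-\frac{\delta^2}{d}.
\]
Then
\begin{equation}\label{eq:step}
V_{C,\tau}(x)=x-hn,\qquad h:=\tau v,\qquad\tau\delta\le h\le2\tau\delta .
\end{equation}
By Proposition \ref{prop:proj}(i), every $y\in\HH$ satisfies
\begin{equation}\label{eq:support}
\ip{n}{x-y}=d+\ip{n}{P_Z(x)-P_Z(y)}+\ip{n}{P_Z(y)-y}\ge d-d_Z(y).
\end{equation}
Thus $\|x-y\|\ge\delta$ for $y\in C$. Since $x-\delta n\in C$, we get $P_C(x)=x-\delta n$ and $d_C(x)=\delta$. We measure the progress of the step towards a point $y$ by
\begin{equation}\label{eq:D}
D(y):=\|x-y\|^2-\|V_{C,\tau}(x)-y\|^2=h\left(2\ip{n}{x-y}-h\right).
\end{equation}

The first proposition bounds this quantity from both sides.

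\begin{proposition}\label{prop:two}
With $\eta:=1/\tau-1$ we have
\begin{align}
D(y)&\ge h\left(\eta h+\delta^2/d-2d_C(y)\right)&&\text{for }y\in\HH,\label{eq:lower}\\
D(y)&\le h\left(\eta h+2(\beta-d_Z(y))+\|x-y\|^2/\beta\right)&&\text{for }y\in C.\label{eq:upper}
\end{align}
In particular, $D(y)\ge0$ if $\tau\le1$ and $y\in C$.
\end{proposition}

\begin{proof}
Note that $v-h=\eta h$. From (\ref{eq:support}) and $d_Z(y)\le\beta+d_C(y)$ we get
\[
2\ip{n}{x-y}\ge2\delta-2d_C(y)=v+\delta^2/d-2d_C(y),
\]
which gives (\ref{eq:lower}). Next,
$d_Z(y)^2\le\|y-P_Z(x)\|^2=\|x-y\|^2-2d\ip{n}{x-y}+d^2$, and so
\[
2\ip{n}{x-y}\le v+\frac{\beta^2-d_Z(y)^2+\|x-y\|^2}{d}.
\]
For $y\in C$ we have $0\le\beta^2-d_Z(y)^2\le2\beta(\beta-d_Z(y))$. Since $d>\beta$, this gives (\ref{eq:upper}).
\end{proof}

The next estimate takes the place of strong quasi-nonexpansivity.

\begin{proposition}\label{prop:cubic}
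If $\tau\le9/8$ and $y\in C$, then
\[
D(y)\ge\frac{\tau\delta^3}{2(\beta+\delta)}-288\,\beta^2(\tau-1)_+^3 .
\]
\end{proposition}

\begin{proof}
Put $\eps:=(\tau-1)_+\le1/8$. By (\ref{eq:lower}), $D(y)\ge\tau v(\delta^2/d-\eps v)$. If $\delta\ge4\eps d$, then $\eps v\le2\eps\delta\le\delta^2/(2d)$, and hence $D(y)\ge\tau\delta^3/(2d)$. Otherwise $\delta<d/2$, so that $d<2\beta$ and $v\le2\delta<16\eps\beta$. Then $\tau\eps v^2\le288\beta^2\eps^3$, while $\tau v\delta^2/d\ge\tau\delta^3/d$.
\end{proof}

Much larger parameters still make progress towards points that lie deep in $C$. Define
\[
\omega(\bar\tau):=1-\sqrt{\bar\tau(2-\bar\tau)},\qquad\bar\tau\in[1,2].
\]

\begin{proposition}\label{prop:deep}
If $\tau\le\bar\tau\in[1,2]$, $r>0$ and $B(z,r+\omega(\bar\tau)\beta)\subseteq C$, then $D(z)\ge2rh$.
\end{proposition}

\begin{proof}
Using (\ref{eq:support}) at the point $z+(r+\omega(\bar\tau)\beta)n\in C$, we get $\ip{n}{x-z}\ge\delta+r+\omega(\bar\tau)\beta$. By the arithmetic--geometric mean inequality,
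\[
h-2\delta\le\bar\tau v-2\delta=2\beta-\left((2-\bar\tau)d+\bar\tau\beta^2/d\right)\le2\omega(\bar\tau)\beta .
\]
Substitute both inequalities in (\ref{eq:D}).
\end{proof}

\section{The Valiant Projections Method: Weak Convergence}\label{sec:method}

From now on $Z_1,\ldots,Z_m\subseteq\HH$ are nonempty, closed and convex, $\beta_i>0$, $C_i:=(Z_i)_{[\beta_i]}$, and
\[
F:=\bigcap_{i\in I}C_i,\qquad\Delta(x):=\max_{i\in I}d_{C_i}(x).
\]
A control is a sequence $\{i_k\}_{k=0}^\infty$ in $I$. A \emph{sweep} is a finite block of consecutive iterations in which every index occurs. The control is \emph{almost cyclic} if, for some $q$, any $q$ consecutive iterations form a sweep. The cyclic control $i_k=(k\bmod m)+1$ is an example.

\begin{algorithm}[H]
\caption{The VPM of \cite{CM18}, with general control and parameters}\label{alg}
\noindent\textbf{Initialization}: Choose $x^0\in\HH$, a control $\{i_k\}$ and parameters $\tau_k>0$.

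\noindent\textbf{Iterative Step}: Set $x^{k+1}=V_{C_{i_k},\tau_k}(x^k)$.
\end{algorithm}

We write $\delta_k:=d_{C_{i_k}}(x^k)$ and $h_k:=\|x^{k+1}-x^k\|$. An iteration with $h_k>0$ is called a \emph{correction}. Here is our main result.

\begin{theorem}\label{thm:main}
Let $\{\tau_k\}_{k=0}^\infty$ be a sequence of positive numbers.
\begin{enumerate}
\item Suppose that $\{\tau_k\}$ is monotone or bounded away from zero, and that it satisfies (\ref{eq:cond}). If $F\neq\emptyset$ and the control is almost cyclic, then every sequence generated by Algorithm \ref{alg} converges weakly to a point of $F$.
\item Suppose that $\{\tau_k\}$ is monotone and violates (\ref{eq:cond}). Then there are a problem with $F\ne\emptyset$, $m\le4$ and $\dim\HH\le3$, and a starting point, for which Algorithm \ref{alg} with the cyclic control does not converge to a point of $F$. If moreover $\tau_k\to1$, one can have $\|x^k\|\to\infty$.
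\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
After discarding finitely many iterations we may assume that $\tau_k\le9/8$ for all $k$. By Proposition \ref{prop:cubic}, each $y\in F$ satisfies
\[
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\frac{\tau_k\delta_k^3}{2(\beta_{i_k}+\delta_k)}+288\,\beta_{i_k}^2(\tau_k-1)_+^3 .
\]
By Lemma \ref{lem:seq}, $\{\|x^k-y\|\}$ converges. Hence $\{\delta_k\}$ is bounded, and the same lemma gives $\sum\tau_k\delta_k^3<\infty$.

Consider the sweeps $jq\le k<(j+1)q$. Let $E_j$ be the sum of the $\delta_k$ in the $j$th sweep, and let $T_j$ and $T_j'$ be the largest and the smallest $\tau_k$ in it. By H\"older's inequality, $\sum T_j'E_j^3<\infty$. If $\{\tau_k\}$ is bounded away from zero, then $T_j/T_j'$ is bounded. If it is monotone, then $\sum(T_j-T_j')<\infty$. Since $\{E_j\}$ is bounded, in both cases
\begin{equation}\label{eq:TE}
\sum_jT_jE_j^3<\infty,\qquad\text{while}\qquad\sum_jT_j=\infty .
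\end{equation}

By (\ref{eq:step}), the path traveled in the $j$th sweep has length at most $2T_jE_j\le3E_j$. Each $C_i$ is within distance $E_j$ of some iterate of this sweep. Therefore $\Delta(x^k)\le4E_j$ for $jq\le k\le(j+1)q$. Since $\Delta$ is $1$-Lipschitz, the numbers $a_j:=\Delta(x^{jq})^3$ satisfy
\[
|a_{j+1}-a_j|\le3(4E_j)^2\cdot2T_jE_j=96\,T_jE_j^3,\qquad T_ja_j\le64\,T_jE_j^3 .
\]
In view of (\ref{eq:TE}), the first inequality shows that $\{a_j\}$ converges, and the second that its limit is zero. Also $(T_jE_j)^3\le2T_jE_j^3\to0$, so the lengths of the sweeps tend to zero. Hence $\Delta(x^k)\to0$. By weak lower semicontinuity all weak cluster points of $\{x^k\}$ lie in $F$, and Theorem \ref{thm:opial}(i) applies.
\end{proof}

\begin{proof}[Proof of (ii)]
We take all $\beta_i=1$ and put $\eps_k:=\tau_k-1$. By (\ref{eq:step}),
\begin{equation}\label{eq:phi}
h_k=\delta_k+\phi_k(\delta_k),\qquad\text{where}\quad\phi_k(a):=\frac{a}{1+a}\,(1+2\eps_k+\eps_ka).
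\end{equation}
If $\eps_k\ge0$, then $\phi_k$ is increasing on $[0,\infty[$ and $\phi_k(a)\ge a$ for $0\le a\le2\eps_k$. Consequently
\begin{equation}\label{eq:phimin}
\phi_k(a)\ge\min\{a,2\eps_k\}\qquad(a\ge0,\ \eps_k\ge0).
\end{equation}
A monotone sequence that violates (\ref{eq:cond}) falls under one of two cases.

\medskip\noindent\textbf{Case A.} Either $\sum\tau_k<\infty$ or $\lim\tau_k\in\,]1,\infty]$.

Let $\HH=\RR$, $Z_1=\,]-\infty,-1]$ and $Z_2=[1,\infty[$, so that $F=\{0\}$. A correction sends $x$ to $-\operatorname{sgn}(x)\phi_k(|x|)$. As $\phi_k$ is a nonconstant rational function, each iteration is a finite-to-one map. Thus only countably many starting points ever reach $0$, and we choose $x^0$ different from them. If $\sum\tau_k<\infty$, we use $|x^{k+1}|\ge(1-2\tau_k)|x^k|$. If $\eps_k\ge\eps>0$ for large $k$, then (\ref{eq:phimin}) gives $|x^{k+1}|\ge\min\{|x^k|,2\eps\}$ for these $k$. In both situations $\inf_k|x^k|>0$.

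\medskip\noindent\textbf{Case B.} The sequence $\{\eps_k\}$ is nonincreasing, tends to zero, and $\sum\eps_k^3=\infty$.

In $\RR^3$, with coordinates $(s,y,t)$, let
\[
Z_1=\{y\le-1\},\qquad Z_2=\{y\ge1\},\qquad Z_3=\{t\le-1\},\qquad Z_4=(0,0,1)+K_0,
\]
where $K_0:=\{s\ge0,\ t\ge0,\ y^2\le2st\}$ is a circular cone. The origin belongs to $F$.

\smallskip\noindent\textbf{Step B1: one sweep.}
Let the $j$th sweep start at $x^{4j}=(s,y,t)$, with positive coordinates. By (\ref{eq:phi}), its first three iterations lead to $x=(s,Y,-t')$, where
\[
Y:=\phi_{4j+1}(\phi_{4j}(y))>0,\qquad t':=\phi_{4j+2}(t)>0.
\]
Let $d$ be the positive solution of $d=1+t'+Y^2/(2(s+d))$, and put
\[
w:=\frac{Y}{s+d},\qquad\gamma:=\frac{(s+d)w^2}{2}=\frac{Y^2}{2(s+d)},\qquad n:=\frac{(-w^2,\,2w,\,-2)}{2+w^2}.
\]
The vector $n$ has norm one. By the arithmetic--geometric mean inequality, its inner product with each element of $K_0$ is nonpositive. Substitution shows that
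\[
x-(0,0,1)-dn=\Bigl(s+\frac{dw^2}{2+w^2}\Bigr)\Bigl(1,\,w,\,\frac{w^2}{2}\Bigr),
\]
and this vector lies in $K_0$ and is orthogonal to $n$. By Proposition \ref{prop:proj}(i), $P_{Z_4}(x)=x-dn$. Hence $\delta:=d_{C_4}(x)=t'+\gamma$. With $h:=\delta+\phi_{4j+3}(\delta)$, the sweep ends at $x-hn=(s^+,y^+,t^+)$, where
\begin{equation}\label{eq:sweep}
\begin{gathered}
s^+=s+\frac{hw^2}{2+w^2},\qquad y^+=Y\Bigl(1-\frac{2h}{(2+w^2)(s+d)}\Bigr),\\
t^+=\phi_{4j+3}(\delta)+\gamma-\frac{hw^2}{2+w^2}.
\end{gathered}
\end{equation}
Put $\Lambda_j:=(1+2\eps_{4j})(1+2\eps_{4j+1})$ and $\Lambda_j':=(1+2\eps_{4j+2})(1+2\eps_{4j+3})$. By monotonicity, $1\le\Lambda_j'\le\Lambda_j$.

\smallskip\noindent\textbf{Step B2: an invariant region.}
Fix $N$ such that $\eps_k\le1/300$ for $k\ge4N$. We claim that every sweep with $j\ge N$ maps the set
\[
W:=\{(s,y,t)\mid s\ge100,\ \ 0<t\le4y\le0.04\}
\]
into itself. For $k\ge4N$ we have $\phi_k(0.01)\le0.01$. Moreover, $e^{a/1.1}\le1+a\le e^a$ for $0\le a\le0.1$, and so
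\begin{equation}\label{eq:phiexp}
(1+2\eps_k)\,ae^{-a}\le\phi_k(a)\le(1+2\eps_k)\,ae^{-0.9a}\qquad(0\le a\le0.1).
\end{equation}
Let $(s,y,t)\in W$. These facts give, in turn,
\begin{gather*}
\Lambda_jye^{-2.01y}\le Y\le\min\{1.02y,\,0.01\},\qquad t'\le4.04y,\\
\gamma\le0.006y^2,\qquad\delta\le4.05y,\qquad h\le2\tau_{4j+3}\,\delta\le9y .
\end{gather*}
By (\ref{eq:sweep}), $s^+\ge s$ and
\begin{equation}\label{eq:yplus}
0.01\ge y^+\ge Y(1-0.09y)\ge\Lambda_jye^{-2.2y}.
\end{equation}
Since $h\le s+d$, we have $hw^2/(2+w^2)\le\gamma$. Therefore
\begin{equation}\label{eq:tplus}
0<\phi_{4j+3}(t')\le t^+\le(1+2\eps_{4j+3})(t'+\gamma)+\gamma\le\Lambda_j'\,te^{-0.9t}+0.02y^2 .
\end{equation}
The function $te^{-0.9t}$ is increasing on $[0,1]$, and $e^{-2.2y}-e^{-3.6y}\ge y$ for $0\le y\le0.01$. Using $t\le4y$ and (\ref{eq:yplus}), we obtain
\[
t^+\le4\Lambda_jye^{-3.6y}+0.02y^2\le4\Lambda_jye^{-2.2y}\le4y^+ ,
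\]
which proves the claim.

\smallskip\noindent\textbf{Step B3: the starting point.}
Let $x^0=(100,\alpha,\alpha)$ and write $x^{4j}=(s_j,y_j,t_j)$. We have $\phi_k(a)=(1+2\eps_k)a+O(a^2)$ as $a\downarrow0$. By (\ref{eq:sweep}) and induction on $j\le N$, as $\alpha\downarrow0$,
\[
s_j\ge100,\qquad y_j=\alpha\prod_{l<j}\Lambda_l+O(\alpha^2),\qquad t_j=\alpha\prod_{l<j}\Lambda_l'+O(\alpha^2),
\]
because in each of these sweeps $h$ and $w$ are $O(\alpha)$ and $\gamma$ is $O(\alpha^2)$. Since $\Lambda_l'\le\Lambda_l$, we can fix $\alpha>0$ so small that $x^{4N}\in W$. Then $x^{4j}\in W$ for all $j\ge N$.

\smallskip\noindent\textbf{Step B4: the drift.}
By (\ref{eq:tplus}) and (\ref{eq:phimin}), $t_{j+1}\ge\min\{t_j,2\eps_{4j+4}\}$ for $j\ge N$. Hence $t_j\ge\min\{t_N,2\eps_{4j}\}$, and the monotonicity of $\{\eps_k\}$ yields $\sum t_j^3=\infty$. For a sweep that starts in $W$, the estimates of Step B2 give $h\ge t'\ge t/2$, $Y\ge y/2\ge t/8$ and $d\le2$. Thus $t/(16s)\le w\le1$, and
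\[
s_{j+1}^3-s_j^3\ge3s_j^2\,\frac{hw^2}{2+w^2}\ge\frac{t_j^3}{512}\qquad(j\ge N).
\]
It follows that $s_j\to\infty$. The first coordinate of $x^k$ never decreases, so $\|x^k\|\to\infty$.
\end{proof}

A slow motion along the solution set, driven by varying parameters, also underlies the counterexample of Cominetti, Roshchina and Williamson \cite{CRW19}, which concerns underrelaxed projections for an inconsistent problem.

Enlargements have smooth boundaries and nonempty interiors, so one might hope for convergence in norm in Theorem \ref{thm:main}(i). The next theorem excludes this. We transfer Hundal's example by comparing two discretizations of one gradient flow, uniformly in time. Comparisons of this kind were used by G\"uler \cite{Gul91} and by Nochetto, Savar\'e and Verdi \cite{NSV00}.

\begin{theorem}\label{thm:weakonly}
There are a problem in $\ell_2$ with $m=2$, $\beta_1=\beta_2=1$ and $F\neq\emptyset$, a point $x^0$ and a number $\alpha>0$ with the following property. For every control and all parameters $\tau_k\in\,]0,1]$, the iterates of Algorithm \ref{alg} satisfy $d_F(x^k)\ge\alpha$ for all $k$.
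\end{theorem}

\begin{proof}
Take $A$, $K$ and $\{y^j\}$ from Theorem \ref{thm:hundal}, scaled so that $\|y^0\|\le1/2$. Let $f$ be the restriction of $\frac12d_K^2$ to the Hilbert space $A$. It is convex, its gradient $P_A(\mathrm{Id}-P_K)$ is $1$-Lipschitz, and $y^{j+1}=y^j-\nabla f(y^j)$. By Theorem \ref{thm:opial}(ii), there is an $\alpha>0$ with $d_{A\cap K}(y^j)\ge2\alpha$ for all $j$. By Proposition \ref{prop:proj}(i), $\|y^{j+1}\|^2\le\|y^j\|^2-2f(y^j)$, so $f(y^j)\to0$. Dropping initial terms, we may assume that $f(y^j)\le\alpha^2/8$ for all $j$. Then $\|y^{j+1}-y^j\|\le d_K(y^j)\le\alpha/2$.

\smallskip\noindent\textbf{The sets.}
In $\HH=A\times\RR\cong\ell_2$ let $Z_1:=A\times\,]-\infty,-1]$ and
\[
Z_2:=\{c\in\HH\mid B(c,1)\subseteq\operatorname{epi}f\}.
\]
The set $Z_2$ is an intersection of translates of the epigraph $\operatorname{epi}f$, so it is closed and convex. Let $p\in A$ and $G:=\nabla f(p)$. The unit ball centered at $(p,f(p))+(-G,1)/\sqrt{1+\|G\|^2}$ contains $(p,f(p))$. It consists of the points $(p+u,f(p)+t)$ with
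\[
\|u\|^2+t^2\le\frac{2(t-\ip{G}{u})}{\sqrt{1+\|G\|^2}}.
\]
These points satisfy $t\ge\ip{G}{u}+\frac12\|u\|^2$, so they lie in $\operatorname{epi}f$ by Proposition \ref{prop:descent}. Translating such balls upwards, we see that $C_2=\operatorname{epi}f$. Consequently $F=(A\cap K)\times\{0\}$.

\smallskip\noindent\textbf{Two polygonal curves.}
Let $x^0:=(y^0,0)$, and let $u^k$ be the $A$-component of $x^k$. Since $0\in F$, Proposition \ref{prop:two} gives $\delta_k\le\|x^k\|\le1/2$. Only corrections for $C_2$ can change $u^k$. At such a correction we have $P_{C_2}(x^k)=(p,f(p))$ and $x^k-P_{C_2}(x^k)=\mu(G,-1)$, where $G=\nabla f(p)$ and $0<\mu\le\delta_k\le1/2$. By (\ref{eq:step}), $u^{k+1}=u^k-\ell G$ with $0<\ell\le2\mu$.

Let $U$ be the curve that runs successively through the segments $u^k-sG$, $0\le s\le\ell$, with $s$ as time. On such a segment $\|U-p\|=|\mu-s|\,\|G\|\le\frac12\|G\|$, and therefore
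\[
-\frac{d}{ds}f(U)=\ip{\nabla f(U)}{G}\ge\tfrac12\|G\|^2\ge2\|U-p\|^2 .
\]
So the integral of $\|U-p\|^2$ along the whole curve is at most $\frac12f(y^0)$.

Similarly, let $\tilde U$ run through the segments $\tilde p-s\tilde G$, $0\le s\le1$, where $\tilde p=y^j$ and $\tilde G=\nabla f(y^j)$. This curve is defined for all nonnegative times, and $d_{A\cap K}(\tilde U)\ge3\alpha/2$. On its $j$th segment the integral of $\|\tilde U-\tilde p\|^2$ is $\frac13\|\tilde G\|^2$. By Proposition \ref{prop:descent}, this is at most $\frac23(f(y^j)-f(y^{j+1}))$. The total is thus at most $\frac23f(y^0)$.

\smallskip\noindent\textbf{The comparison.}
The two inequalities of Proposition \ref{prop:descent} give
\[
\ip{G}{\tilde U-U}\le f(\tilde U)-f(U)+\tfrac12\|U-p\|^2,
\]
and the same holds with the roles of the curves exchanged. Adding, we find that away from the vertices
\[
\frac{d}{ds}\|U-\tilde U\|^2=2\ip{G}{\tilde U-U}+2\ip{\tilde G}{U-\tilde U}\le\|U-p\|^2+\|\tilde U-\tilde p\|^2 .
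\]
Both curves start at $y^0$. Hence $\|U-\tilde U\|^2\le2f(y^0)\le\alpha^2/4$ wherever $U$ is defined, and $d_F(x^k)\ge d_{A\cap K}(u^k)\ge\alpha$.
\end{proof}

\section{The Valiant Projections Method: Finite Termination}\label{sec:finite}

We now turn to problems with an interior solution. We assume that, for some $\bar\tau\in[1,2]$, $z\in\HH$ and $R>r>0$,
\begin{equation}\label{eq:depth}
\tau_k\le\bar\tau\quad(k\ge0),\qquad B(z,r+\omega(\bar\tau)\beta_i)\subseteq C_i\quad(i\in I),\qquad\|x^0-z\|\le R .
\end{equation}
For $\bar\tau=1$ the condition on the sets is simply $B(z,r)\subseteq F$. We write
\[
\kappa:=\frac Rr,\qquad\beta:=\min_{i\in I}\beta_i,\qquad\eta_k:=\frac1{\tau_k}-1,\qquad g(\nu):=2\nu\sqrt{1-\nu^2},\qquad g_\kappa:=g(1/\kappa).
\]

The following lemma bounds the length of a polygonal path that issues from the origin. It will be applied to the iterates twice, once backwards from their limit and once forwards from a given iterate.

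\begin{lemma}\label{lem:path}
Let $\nu,\rho\in\,]0,1[$, $\xi\ge0$ and $u\in\HH$ with $\|u\|\le1$. Let $\{w^j\}_{j\le0}\subseteq\HH$ tend to $0$ as $j\to-\infty$. Put $\ell_j:=\|w^{j+1}-w^j\|$ and $s_j:=\sum_{l<j}\ell_l$, and suppose that
\begin{gather}
\nu s_j\le\ip{u}{w^j}\qquad(j\le0),\label{eq:H1}\\
\|w^{j+1}\|^2-\|w^j\|^2\le\ell_j\left(\rho\,g(\nu)\,\ell_j+\xi\right)\qquad(j<0).\label{eq:H2}
\end{gather}
Then $s_0\le\Gamma(\rho)\,\xi/\nu^2$, where $\Gamma(\rho):=11\cdot25^{1/(1-\rho)}/(1-\rho)^2$.
\end{lemma}

\begin{proof}
We may assume that $\xi>0$, since the case $\xi=0$ follows by letting $\xi\downarrow0$. Put
\[
e_j:=\|w^j\|,\quad a_j:=\nu s_j,\quad S_j:=e_j+e_{j+1},\quad A_j:=a_j+a_{j+1},\quad T:=\frac{\xi}{\nu(1-\rho)}.
\]
Then $a_j\le e_j$, $\ell_j\le S_j$ and $a_{j+1}-a_j=\nu\ell_j$. Since $g(\nu)\le2\nu$, (\ref{eq:H2}) implies
\[
e_{j+1}^2-e_j^2\le(a_{j+1}-a_j)(2S_j+T).
\]
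Summing from $-\infty$, we see that $M_j:=\sup_{l\le j}e_l$ satisfies $M_j^2\le a_j(4M_j+T)$. Hence
\begin{equation}\label{eq:five}
e_j\le5\max\{a_j,T\}.
\end{equation}

If $a_0<T$, the assertion holds. Otherwise let $p$ be the least index with $a_p\ge T$. From (\ref{eq:H2}), $g(\nu)\le1$ and $\ell_{p-1}\le S_{p-1}$ we get $e_p-e_{p-1}\le\rho S_{p-1}+\xi$. Together with (\ref{eq:five}) and $\xi\le T$, this gives
\begin{equation}\label{eq:ap}
a_p\le e_p\le\frac{2e_{p-1}+\xi}{1-\rho}\le\frac{11T}{1-\rho}.
\end{equation}

The vector $2\ip{u}{w^j}u-w^j$ has norm at most $e_j$. Taking its inner product with $w^{j+1}$ gives Buzano's inequality, $2\ip{u}{w^j}\ip{u}{w^{j+1}}\le e_je_{j+1}+\ip{w^j}{w^{j+1}}$. By (\ref{eq:H1}),
\[
S_j^2-\ell_j^2=2\left(e_je_{j+1}+\ip{w^j}{w^{j+1}}\right)\ge4a_ja_{j+1}=A_j^2-\nu^2\ell_j^2 .
\]
Thus $S_j^2\ge A_j^2+(1-\nu^2)\ell_j^2\ge2\sqrt{1-\nu^2}\,A_j\ell_j$. For $p\le j<0$ we also have $S_j\ge A_j\ge2T$. It follows that
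\[
g(\nu)\ell_j^2\le S_j^2\,\frac{a_{j+1}-a_j}{A_j},\qquad\xi\ell_j\le\frac{1-\rho}{2}\,S_j^2\,\frac{a_{j+1}-a_j}{A_j}.
\]
With $\rho':=(1+\rho)/2$, inequality (\ref{eq:H2}) now yields
\[
\frac{e_{j+1}-e_j}{e_{j+1}+e_j}\le\rho'\,\frac{a_{j+1}-a_j}{a_{j+1}+a_j}\qquad(p\le j<0).
\]
The function $t\mapsto\ln\frac{1+t}{1-t}$ is increasing on $]-1,1[$, convex on $[0,1[$ and zero at $0$. Applying it, we get $\ln(e_{j+1}/e_j)\le\rho'\ln(a_{j+1}/a_j)$. Therefore, by (\ref{eq:five}),
\[
a_0^{1-\rho'}\le e_0a_0^{-\rho'}\le e_pa_p^{-\rho'}\le5a_p^{1-\rho'} .
\]
So $a_0\le25^{1/(1-\rho)}a_p$, and (\ref{eq:ap}) completes the proof.
\end{proof}

In the proof of the next theorem, a constraint that holds strictly at the limit is eventually never used in a correction. This observation goes back to \cite{MS54}; see also \cite[Theorem 2.1]{ABD18}. Lemma \ref{lem:path} shows that such a constraint exists among those still in use, and that its slack is large.

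\begin{theorem}\label{thm:finite}
Assume (\ref{eq:depth}) with $\kappa\ge2$, and let every index occur infinitely often in the control. Let $\{x^k\}$ be generated by Algorithm \ref{alg}.
\begin{enumerate}
\item The sequence converges in norm. If $\sum_{k:\,i_k=i}\tau_k=\infty$ for every $i\in I$, then its limit lies in $F$.
\item If $\tau_k\ge1/(1+g_\kappa)$ for all $k$, then $x^k\in F$ for some $k$.
\item If $\rho\in\,]0,1[$ and $|1/\tau_k-1|\le\rho g_\kappa$ for all $k$, then $F$ is reached after at most
\begin{equation}\label{eq:bound}
c(\rho)\,\kappa^2\Bigl(m\ln\kappa+\bigl(\ln(r/\beta)\bigr)_+\Bigr)
\end{equation}
consecutive sweeps, where $c(\rho)$ depends only on $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: proof of (i).}
By Proposition \ref{prop:deep}, $2rh_k\le\|x^k-z\|^2-\|x^{k+1}-z\|^2$. Hence $\|x^k-z\|\le R$, and the remaining lengths $L_k:=\sum_{j\ge k}h_j$ satisfy
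\begin{equation}\label{eq:length}
L_0\le\tfrac12\kappa^2r,\qquad2r(L_k-L_j)\le\|x^k-z\|^2-\|x^j-z\|^2\quad(k\le j).
\end{equation}
So $\{x^k\}$ has a limit $x^*$, and $\|x^k-x^*\|\le L_k\to0$. If $x^*\notin C_i$, then $h_k\ge\tau_k\delta_k\ge\frac12\tau_kd_{C_i}(x^*)$ for all large $k$ with $i_k=i$, which forces $\sum_{k:\,i_k=i}\tau_k<\infty$. This proves (i). In particular, $x^*\in F$ in (ii) and (iii).

\smallskip\noindent\textbf{Step 2: the backward estimate.}
In this step we use only (\ref{eq:depth}), $x^*\in F$, and $\eta_j\le\rho g_\kappa$ for all $j$, with some $\rho\in\,]0,1[$. Let $\sigma_i:=\beta_i-d_{Z_i}(x^*)\ge0$, and let $J_k$ be the set of indices used in corrections at iterations $j\ge k$. Put
\[
Q:=\frac{4\,\Gamma(\sqrt\rho)\,\kappa^2}{\rho},\qquad\bar L:=\min\Bigl\{2(1-\sqrt\rho)\,r,\ \frac{2\beta}{Q}\Bigr\}.
\]
We claim that
\begin{equation}\label{eq:retire}
0<L_k\le\bar L\ \text{ and }\ L_l\le L_k/Q\qquad\Longrightarrow\qquad J_l\subsetneq J_k .
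\end{equation}
Let $\sigma:=\max_{i\in J_k}\sigma_i$, $u:=(x^*-z)/R$ and $\nu:=\sqrt\rho/\kappa$. For $j\ge k$, passing to the limit in (\ref{eq:length}) gives
\[
2rL_j\le\|x^j-z\|^2-\|x^*-z\|^2\le2R\ip{u}{x^j-x^*}+L_j^2 .
\]
Since $L_j\le2(1-\sqrt\rho)r$, we get $\nu L_j\le\ip{u}{x^j-x^*}$. Moreover, $\rho g_\kappa\le\sqrt\rho\,g(\nu)$, so (\ref{eq:upper}) gives
\[
\|x^j-x^*\|^2-\|x^{j+1}-x^*\|^2\le h_j\left(\sqrt\rho\,g(\nu)h_j+2\sigma+L_k^2/\beta\right).
\]
Thus Lemma \ref{lem:path}, with $\sqrt\rho$ in place of $\rho$, applies to $w^{-j}:=x^{k+j}-x^*$, $j\ge0$. It yields
\[
L_k\le\frac Q4\Bigl(2\sigma+\frac{L_k^2}{\beta}\Bigr)\le\frac{Q\sigma}{2}+\frac{L_k}{2}.
\]
Hence some $i\in J_k$ has $\sigma_i\ge L_k/Q\ge L_l$. For all $j\ge l$ we then have $d_{Z_i}(x^j)\le d_{Z_i}(x^*)+L_l\le\beta_i$, so $i\notin J_l$. This proves (\ref{eq:retire}). Since $L_k\to0$, at most $m$ applications of (\ref{eq:retire}) lead to an index $k$ with $L_k=0$, that is, with $x^k=x^*\in F$.

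\smallskip\noindent\textbf{Step 3: proof of (ii).}
The assumption says that $\eta_k\le g_\kappa$. If there is no correction, then $x^0=x^*\in F$. Otherwise $\|x^k-z\|<R$ for some $k$, by (\ref{eq:length}). Choose $R'$ with $\max\{\|x^k-z\|,\sqrt2\,r\}\le R'<R$. Since $g$ is strictly increasing on $[0,1/\sqrt2]$, we have $g_\kappa=\rho\,g(r/R')$ for some $\rho<1$. Now apply Step 2 to the sequence that starts at $x^k$, with $R'$ in place of $R$.

\smallskip\noindent\textbf{Step 4: the forward estimate and the proof of (iii).}
Fix $k$ and let $u:=(z-x^k)/R$. For $j\ge k$, (\ref{eq:length}) gives
\[
2r(L_k-L_j)\le2R\ip{u}{x^j-x^k}-\|x^j-x^k\|^2\le2R\ip{u}{x^j-x^k}.
\]
Since $\eta_j\ge-\rho g_\kappa$, inequality (\ref{eq:lower}) with $y=x^k$ gives
\[
\|x^{j+1}-x^k\|^2-\|x^j-x^k\|^2\le h_j\left(\rho g_\kappa h_j+2\Delta(x^k)\right).
\]
Apply Lemma \ref{lem:path}, with $\nu=1/\kappa$, to the points $x^j-x^k$, $k\le j\le N$, preceded by infinitely many zeros. Letting $N\to\infty$, we obtain $L_k\le2\Gamma(\rho)\kappa^2\Delta(x^k)$.

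Consider a sweep that starts at iteration $k$. At some iteration $j$ it uses a set farthest from $x^k$. As $\tau_j\ge1/2$, we have $\Delta(x^k)\le\|x^j-x^k\|+\delta_j\le2(h_k+\cdots+h_j)$. So the sweep has length at least $L_k/M$, where $M:=4\Gamma(\rho)\kappa^2$. Each sweep therefore multiplies the remaining length by at most $1-1/M\le e^{-1/M}$. By (\ref{eq:retire}), the remaining length is zero after at most
\[
\bigl\lceil M\bigl(\ln(\kappa^2r/(2\bar L))\bigr)_+\bigr\rceil+m\,\lceil M\ln Q\rceil
\]
sweeps. Since $\kappa\ge2$, this number is bounded by (\ref{eq:bound}).
\end{proof}

\begin{corollary}\label{cor:theta}
Let the control be cyclic.
\begin{enumerate}
\item Let $\theta\in\,]0,1[$, and consider the problems in which some point $z$ satisfies $d_{Z_i}(z)\le\theta\beta_i$ for all $i\in I$. A constant parameter $\tau>0$ gives convergence to a point of $F$, for all these problems and all starting points, if and only if $\tau<1+\sqrt{1-\theta^2}$. If $1\le\tau<1+\sqrt{1-\theta^2}$, the convergence is finite.
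\item If $F$ has an interior point and $\tau_k\to1$, then Algorithm \ref{alg} reaches $F$ in finitely many iterations.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\tau<1+\sqrt{1-\theta^2}$ and $\bar\tau:=\max\{1,\tau\}$. Then $\omega(\bar\tau)<1-\theta$, so (\ref{eq:depth}) holds with $r=(1-\theta-\omega(\bar\tau))\beta$ and a large $R$. Theorem \ref{thm:finite} gives the positive assertions.

Now let $\tau\ge1+\sqrt{1-\theta^2}$, and take $Z_1=\,]-\infty,-\theta]$, $Z_2=[\theta,\infty[$ and $\beta_1=\beta_2=1$. The function $\psi(d):=(2-\tau)d+\tau/d$ has $\psi(1)=2>2\theta$. If $\tau<2$, it takes the value $2\sqrt{\tau(2-\tau)}\le2\theta$ at $d=\sqrt{\tau/(2-\tau)}>1$. If $\tau\ge2$, it is smaller than $2\theta$ for large $d$. So $\psi(d)=2\theta$ for some $d>1$, which means that $\tau(d-1/d)=2(d-\theta)$. The starting point $x^0=d-\theta>0$ then gives $x^k=(-1)^kx^0$.

(ii) The condition on the sets in (\ref{eq:depth}) holds for some $z$, $r$ and some $\bar\tau>1$. From some iteration on, $\tau_k\le\bar\tau$, and the iterates stay in a ball $B(z,R)$ with $R\ge2r$. From a later iteration on, $\tau_k\ge1/(1+g_\kappa)$ as well. Apply Theorem \ref{thm:finite}(ii) from there.
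\end{proof}

The last proposition shows that the thresholds of Theorem \ref{thm:finite} cannot be improved. It also shows that, for $\beta\ge r$, the bound (\ref{eq:bound}) has the right order up to the factor $\ln\kappa$.

\begin{proposition}\label{prop:sharp}
Fix $r>0$, $R=\kappa r\ge2r$ and a constant parameter $\tau\in\,]0,2]$. Let $\bar\tau=\max\{1,\tau\}$ and let the control be cyclic. Each of the following occurs for half-planes in $\RR^2$, with (\ref{eq:depth}) satisfied.
\begin{enumerate}
\item If $\tau<1/(1+g_\kappa)$, there is a problem with $m=2$ and a sequence of iterates that never reaches $F$.
\item If $\tau>1/(1-g_\kappa)$, there is a problem with $m=2$ for which the number of sweeps needed to reach $F$ is unbounded over $x^0\in B(z,R)$.
\item If $\tau=1$, $\kappa\ge8$ and $m\ge3$, then for any $\beta_1,\ldots,\beta_m$ there are a problem and a starting point that need more than $(m-2)\kappa^2/64$ sweeps.
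\end{enumerate}
\end{proposition}

\begin{proof}
Every half-plane is a $\beta$-enlargement of a half-plane, so it suffices to specify the $C_i$.

(i) and (ii). In both cases $|1/\tau-1|>g_\kappa$. Choose $\varphi\in\,]0,\pi/4[$ with $\sin\varphi>1/\kappa$ and $\sin2\varphi<|1/\tau-1|$. With $c:=\cos2\varphi$, the second inequality reads
\begin{equation}\label{eq:disc}
2\tau-1<\tau^2c^2 .
\end{equation}
Let $n_1:=(\sin\varphi,\cos\varphi)$, $n_2:=(\sin\varphi,-\cos\varphi)$ and $C_i:=\{x\mid\ip{n_i}{x}\le0\}$, so that $\ip{n_1}{n_2}=-c$. Take $\beta_1=\beta_2=\beta$ so small that $z:=(-(r+\omega(\bar\tau)\beta)/\sin\varphi,\,0)$ has norm less than $R$. Then (\ref{eq:depth}) holds for all $x^0$ near the origin.

Put $p_k:=\ip{n_{i_k}}{x^k}$ and $q_k:=-\ip{n_{i_{k+1}}}{x^k}$, and suppose that
\begin{equation}\label{eq:pq}
p_k>0,\qquad q_k\le\tau c\,p_k .
\end{equation}
Then $x^k\notin F$ and $h_k=\lambda p_k$, where $\lambda=\tau(2-p_k/(\beta+p_k))>\tau$. Hence
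\[
p_{k+1}=\lambda cp_k-q_k\ge(\lambda-\tau)c\,p_k>0,\qquad q_{k+1}=(\lambda-1)p_k .
\]
Since $\lambda\to2\tau$ as $p_k\to0$, (\ref{eq:disc}) provides a $\bar p>0$ such that $\lambda-1\le\tau c^2(\lambda-\tau)$ whenever $p_k\le\bar p$. Thus (\ref{eq:pq}) passes from $k$ to $k+1$ as long as $\|x^k\|\le\bar p$. There are starting points satisfying (\ref{eq:pq}) arbitrarily close to the origin. In (i) we have $\|x^k\|\le\|x^0\|$ by Proposition \ref{prop:two}, so (\ref{eq:pq}) holds forever if $\|x^0\|\le\bar p$. In (ii) we have $\|x^{k+1}\|\le5\|x^k\|$ by (\ref{eq:step}), so (\ref{eq:pq}) holds for all $k\le N$ if $\|x^0\|\le5^{-N}\bar p$.

(iii) Define $\varphi\in\,]0,\pi/4[$ by $\sin(\varphi/2)=2/\kappa$, and let $s_0:=R/2$ and $b_i:=2^{2-i}s_0\sin\varphi$. In coordinates $(s,y)$ take
\[
C_1:=\{s\sin\varphi\le y\cos\varphi\},\qquad C_i:=\{y\le b_i\}\quad(2\le i\le m),\qquad x^0:=(s_0,0).
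\]
The set $F$ contains a wedge of angle $\varphi$ with apex at the origin. It therefore contains a ball $B(z,r)$ with $\|z\|=R/2$, and (\ref{eq:depth}) holds.

Suppose that a sweep starts with $0<s\le s_0$ and $0\le y\le b_m$, and recall that $\delta_k\le h_k\le2\delta_k$. In its first iteration $\delta_k=(s\sin\varphi-y\cos\varphi)_+$. The new first coordinate thus lies in $[s\cos2\varphi,s]$, and, since $2\cos^2\varphi\ge1$, the new second coordinate lies in $[0,2b_2]$. The iteration for $C_i$, $i\ge2$, keeps the first coordinate and maps second coordinates from $[0,2b_i]$ into $[0,b_i]$. So the sweep ends with $0\le y\le b_m$ again. Now $\cos2\varphi\ge1-32/\kappa^2\ge2^{-64/\kappa^2}$. After $j\le(m-2)\kappa^2/64$ sweeps we therefore have $s\ge2^{2-m}s_0$. Then $s\sin\varphi\ge b_m>y\cos\varphi$, and the iterate is not in $C_1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Table \ref{tab} collects the results. The restriction $\tau_k<1$ of \cite{CM18} is not needed. With no assumption beyond consistency, the admissible monotone sequences are exactly those that satisfy (\ref{eq:cond}). An admissible sequence that tends to one can be chosen without any knowledge of the problem. It always gives weak convergence, and it gives finite termination whenever there is an interior solution.

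\begin{table}[H]
\caption{Relaxation parameters for the cyclic VPM}\label{tab}
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Assumption&Parameters&Guarantee&Sharpness\\
\hline
$F\ne\emptyset$&monotone, with (\ref{eq:cond})&weak convergence&Theorems \ref{thm:main}(ii), \ref{thm:weakonly}\\
$d_{Z_i}(z)\le\theta\beta_i$, $0<\theta<1$&$\tau<1+\sqrt{1-\theta^2}$&norm convergence&Corollary \ref{cor:theta}(i)\\
(\ref{eq:depth}), $\kappa\ge2$&$\tau\ge1/(1+g_\kappa)$&finite termination&Proposition \ref{prop:sharp}(i)\\
(\ref{eq:depth}), $\kappa\ge2$&$|1/\tau-1|<g_\kappa$&the bound (\ref{eq:bound})&Proposition \ref{prop:sharp}\\
\hline
\end{tabular}
\end{table}

Three points are left open. For nonmonotone parameters we have only a sufficient condition for weak convergence. We have not treated bounds on the number of sweeps at the two endpoints $|1/\tau-1|=g_\kappa$. Finally, we do not know whether the factor $\ln\kappa$ in (\ref{eq:bound}) can be removed.

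\end{document}
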